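# Optimal deterministic rates for strongly monotone, one-sided Lipschitz variational inequalities in a Hilbert space

Claude

*Autonomous unpublished manuscript*

## Abstract

The line search in Zheng's subgradient double projection method tests only a one-sided Lipschitz inequality. We study the strongly monotone mappings of a Hilbert space that always pass this test; they need not be locally Lipschitz. Let $\kappa\ge2$ be the ratio of the one-sided Lipschitz constant to the modulus of strong monotonicity. Without constraints, or near an interior solution, the worst-case rate of Zheng's method is $\exp(-\Theta(k^{1/3}))$. Letting one weight in its hyperplane vary improves this to $\exp(-\Omega(\sqrt{k/\kappa}))$, which no deterministic method can beat in infinite dimensions. For normalized problems on arbitrary closed convex sets in dimension $n\ge\max\{3,\kappa\ln^2\kappa\}$, and for $\varepsilon$ below a fixed power of $1/\kappa$, we show that the optimal deterministic number of evaluations of the mapping is
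$$\Theta\bigl(\ln(1/\varepsilon)\min\{\sqrt{n\kappa},\ \kappa\ln(1/\varepsilon)\}\bigr).$$

**MSC:** 47H05; 65K15; 90C60

**Keywords:** variational inequalities; double projection algorithm; one-sided Lipschitz condition; convergence rate; oracle complexity

## 1 Introduction

Throughout, $H$ is a real Hilbert space of dimension $n\le\infty$, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Given $f:H\to H$, the variational inequality $VI(C,f)$ asks for a point $x^*\in C$ with
$$\langle f(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$

The problem goes back to Hartman and Stampacchia [1]. The double projection methods of Solodov and Svaiter [2] and He [3] treat it without a Lipschitz assumption. For $C=\{x: c(x)\le0\}$ with $c$ convex, Zheng [4] proposed the following variant.

**Algorithm 1.1** Take $x^0\in C$, $\alpha,\sigma>0$, $\beta\ge0$, $\mu\in(0,\sigma^{-1})$ and $\gamma\in(0,1)$. Put $\theta=1-\mu\sigma$. For $k=0,1,\dots$ do the following.

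Step 1. Put $y^k=P_C(x^k-\mu f(x^k))$ and $r^k=x^k-y^k$. Stop if $r^k=0$.

Step 2. Put $z^k=x^k-\eta_kr^k$, where $\eta_k$ is the largest $\eta\in\{1,\gamma,\gamma^2,\dots\}$ with
$$\langle f(x^k)-f(x^k-\eta r^k),r^k\rangle\le\sigma\|r^k\|^2.\tag{1.2}$$

Step 3. With $\xi^k\in\partial c(x^k)$, put $x^{k+1}=P_{C_k\cap H_k}(x^k)$, where
$$C_k=\{v: c(x^k)+\langle\xi^k,v-x^k\rangle\le0\}\supset C,$$
$$H_k=\{v:\langle\alpha\eta_kr^k+\beta f(x^k)+\alpha\mu f(z^k),v-x^k\rangle+\alpha\theta\eta_k\|r^k\|^2\le0\}.$$

Test (1.2) sees only the component of an increment of $f$ along the step. The most favorable problems for it are therefore those with
$$m\|x-y\|^2\le\langle f(x)-f(y),x-y\rangle\le\sigma\|x-y\|^2\quad\text{for all }x,y\in H,\tag{1.3}$$
where $0<m<\sigma$. Here $f$ is strongly monotone and the line search never backtracks. Put $\kappa=\sigma/m$. For gradients, (1.3) describes the smooth strongly convex functions, on which linear convergence is routine. For general mappings it does not even imply local Lipschitz continuity. We ask how fast Algorithm 1.1 converges under (1.3), and how fast any method can converge.

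For a strongly monotone $L$-Lipschitz mapping, $O((L/m)\ln(1/\varepsilon))$ evaluations suffice, and this is optimal in high dimension; see [5, 6]. Linear rates extend to $(L_0,L_1)$-Lipschitz mappings [7]. Universal methods give polynomial bounds for Hölder mappings [8], and recent anchored methods converge without local Lipschitz continuity [9]. Gains that depend on the dimension have been obtained by learning the Jacobian [10] or reusing it [11, 12], assuming that the Jacobian is Lipschitz. To our knowledge, the complexity of the class (1.3) has not been determined.

We give three answers.

1. If $C=H$, or near an interior solution, Algorithm 1.1 has worst-case rate $\exp(-\Theta(k^{1/3}))$ for every fixed $\beta$ (Theorems 4.1 and 4.2).
2. In the same setting, a variable $\beta$ gives the rate $\exp(-\sqrt{\theta k/(6\kappa)})$ with no extra evaluation or projection (Theorem 4.1). If $n=\infty$ and $\kappa\ge2$, the order $\sqrt{k/\kappa}$ is optimal for deterministic methods, so none of them converges linearly on the whole class (Theorem 7.2).
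3. For normalized problems with arbitrary $C$, the optimal deterministic number of evaluations has order $\ln(1/\varepsilon)\min\{\sqrt{n\kappa},\kappa\ln(1/\varepsilon)\}$. This holds with absolute constants when $\kappa\ge2$, $n\ge\max\{3,\kappa\ln^2\kappa\}$ and $\varepsilon$ is below a fixed power of $1/\kappa$ (Theorems 6.1 and 7.1).

## 2 Preliminaries

Let $\mathcal F$ be the class of mappings satisfying (1.3), and let $\mathbb B(p,\rho)$ denote a closed ball. A bounded linear operator $A$ is *skew* if $A^*=-A$. For a unit vector $u$ and $t>0$, write
$$Q_u(p,t)=\frac{f(p+tu)-f(p)}{t}.$$

**Remark 2.1** Condition (1.3) says that all slopes of the functions $t\mapsto\langle f(p+tu),u\rangle$ lie in $[m,\sigma]$. Hence $\mathcal F$ is closed under pointwise limits, under addition of a constant or a skew operator, and under the rescaling $f\mapsto\rho f((\cdot-p)/\rho)$. Also, if $f,g\in\mathcal F$ agree on the boundary of a ball, then replacing $f$ by $g$ on that ball gives a member of $\mathcal F$.

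The first two lemmas are dimension-free counterparts of the regularity estimates for quasiconformal deformations due to Ahlfors [13] and Reimann [14].

**Lemma 2.1** *Let $f\in\mathcal F$, $\|u\|=1$, $\|p-q\|\le T$ and $0<t\le T$. Then*
$$\|Q_u(p,t)-Q_u(q,T)\|\le\sigma\bigl(8+3\ln(T/t)\bigr).$$

*Proof* Write $\pi(x,y)=\langle f(x)-f(y),x-y\rangle$. Let $\bar x=\lambda_1x_1+\lambda_2x_2$ be a convex combination, and put $\Delta=\lambda_1f(x_1)+\lambda_2f(x_2)-f(\bar x)$. Expanding the inner products shows that, for every $w\in H$,
$$\langle\Delta,w\rangle=\sum_i\lambda_i\pi(x_i,\bar x)+\pi(\bar x,\bar x+w)-\sum_i\lambda_i\pi(x_i,\bar x+w).$$
By (1.3), the right side is at most $\sigma\lambda_1\lambda_2\|x_1-x_2\|^2+\sigma\|w\|^2$. Taking $w=\Delta/(2\sigma)$ gives
$$\|\Delta\|\le2\sigma\sqrt{\lambda_1\lambda_2}\,\|x_1-x_2\|.\tag{2.1}$$

For $t\le t'\le2t$, apply (2.1) with $x_1=p+t'u$, $x_2=p$ and $\lambda_1=t/t'$. This gives $\|Q_u(p,t')-Q_u(p,t)\|\le2\sigma$. After $\lceil\log_2(T/t)\rceil$ such steps we obtain
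$$\|Q_u(p,t)-Q_u(p,T)\|\le\sigma(2+3\ln(T/t)).$$
The pairs $(p+Tu,q)$ and $(q+Tu,p)$ have the same midpoint. Applying (2.1) to both and subtracting, we get
$$T\|Q_u(p,T)-Q_u(q,T)\|\le2\sigma\bigl(\|p-q+Tu\|+\|q-p+Tu\|\bigr)\le4\sqrt2\,\sigma T.$$
Since $4\sqrt2<6$, the lemma follows. □

**Lemma 2.2** *Every $f\in\mathcal F$ is bounded on bounded sets. With $M(q,T)=\sup_{\|u\|=1}\|Q_u(q,T)\|$, we have*
$$\|f(p+h)-f(p)\|\le\|h\|\bigl(M(q,T)+8\sigma+3\sigma\ln(T/\|h\|)\bigr)\tag{2.2}$$
*whenever $\|p-q\|\le T$ and $0<\|h\|\le T$.*

*Proof* For $\|x\|\le R$ and $w\in H$, (1.3) gives
$$\langle f(x),w\rangle\le\langle f(x),x\rangle+\langle f(w),w-x\rangle\le\sigma R^2+R\|f(0)\|+\|f(w)\|(\|w\|+R).$$
So $f(\mathbb B(0,R))$ is bounded, by the uniform boundedness principle. Lemma 2.1 then yields (2.2). □

In particular $f$ is continuous and strongly monotone, so $VI(C,f)$ has a unique solution $x^*$ [1].

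The next lemma is an infinitesimal analogue of Kalton's logarithmic bound for approximating quasi-isometries by isometries [15]. We prove it by averaging.

**Lemma 2.3** *Let $2\le n<\infty$, $f\in\mathcal F$, $q\in H$ and $T>0$. There is a skew operator $A$ such that*
$$\|f(p+h)-f(p)-Ah\|\le\sigma\|h\|\bigl(17+3\ln(\sqrt n\,T/\|h\|)\bigr)\tag{2.3}$$
*whenever $\|p-q\|\le T$ and $0<\|h\|\le T$.*

*Proof* Let $X$ be uniformly distributed on the unit sphere, and define the linear operator
$$A_0u=\frac{2n}{T}\,\mathbb E\bigl[\langle X,u\rangle f(q+TX/2)\bigr].$$
Fix a unit vector $u$ and put $\xi=\langle X,u\rangle$. Averaging over $X$ and its reflection $X-2\xi u$ gives
$$A_0u=\mathbb E\bigl[n\xi^2Q_u(p_X,T|\xi|)\bigr]$$
for points $p_X$ with $\|p_X-q\|=T/2$. The weight $n\xi^2$ has mean one. Jensen's inequality for this weight gives $\mathbb E[n\xi^2\ln\xi^{-2}]\le\ln n$. Hence, by Lemma 2.1,
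$$\|A_0u-Q_u(q,T)\|\le\sigma(8+3\ln\sqrt n).$$
Moreover $\langle A_0u,u\rangle\in[m,\sigma]$, so $A_0$ differs from its skew part $A$ by at most $\sigma$ in norm. A second use of Lemma 2.1 gives (2.3). □

Our examples are built from rotations whose strength varies with the scale. Put $\tau=(m+\sigma)/2$ and $\nu=3m/2$.

**Lemma 2.4** *Let $J$ be skew with $\|J\|\le1$.*

(1) *The mapping $x\mapsto\tau x+(\sigma-m)\ln(1/\|x\|)Jx$, with value $0$ at $0$, belongs to $\mathcal F$.*

(2) *Let $\kappa\ge2$, $\Omega>0$ and $\delta=e^{-2\Omega/\sigma}/(2\kappa)$. There are scalar functions $\varphi,\Lambda$, independent of $J$, such that $G_J(x)=\varphi(\|x\|)x+\Lambda(\|x\|)Jx$ belongs to $\mathcal F$ and*
$$G_J(x)=\nu x\quad(\|x\|\ge1),\qquad G_J(x)=\nu x+\Omega Jx\quad(\|x\|\le\delta).$$

*Proof* Consider $G(x)=\varphi(\|x\|)x+\Lambda(\|x\|)Jx$ with continuous, piecewise smooth coefficients, and put $\psi(\rho)=\rho\varphi(\rho)$. For unit vectors $v,h$, and $\rho>0$ not a break point,
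$$\langle G'(\rho v)h,h\rangle=\varphi+\rho\varphi'\langle v,h\rangle^2+\rho\Lambda'\langle v,h\rangle\langle Jv,h\rangle.\tag{2.4}$$
The sum of the first two terms lies between $\varphi$ and $\psi'$. The last term has modulus at most $|\rho\Lambda'|/2$, because $v\perp Jv$. In case (1), (2.4) therefore lies in $[m,\sigma]$, and integration along lines proves the claim.

For (2), set
$$\rho_2=\frac1{\kappa-1},\qquad\rho_1=\rho_2e^{-\Omega/(\sigma-m)},\qquad\rho_0=\frac{\sigma-\tau}{\sigma-\nu}\,\rho_1.$$
Then $\delta\le\rho_0\le\rho_1<\rho_2\le1$. Let $\psi$ be continuous, with $\psi(0)=0$ and successive slopes $\nu,\sigma,\tau,m,\nu$ on the intervals cut out by $\rho_0,\rho_1,\rho_2,1$. Then $\varphi=\psi/\rho$ takes values in $[m,\sigma]$. It equals $\tau$ on $[\rho_1,\rho_2]$ and $\nu$ outside $(\rho_0,1)$.

Let $\Lambda$ equal $\Omega$ up to $\rho_1$, $(\sigma-m)\ln(\rho_2/\rho)$ on $[\rho_1,\rho_2]$, and $0$ afterwards. Again (2.4) lies in $[m,\sigma]$. □

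## 3 The double projection algorithm with a variable weight

Sections 3 and 4 use the following hypotheses.

**Assumption**

- (B1) $f\in\mathcal F$.
- (B2) $x^0\ne x^*$, and $C$ contains both $x$ and $x-\mu f(x)$ whenever $\|x-x^*\|\le\|x^0-x^*\|$.

**Remark 3.1** For $x^0\ne x^*$, (B2) holds if $C=H$, or if $x^*\in\operatorname{int}C$ and $x^0$ is close to $x^*$. It implies $f(x^*)=0$. So do the hypotheses of [4]: they require $\langle f(x),x-x^*\rangle\ge0$ on all of $H$, and one may take $x=x^*-tf(x^*)$ with $t\downarrow0$. Active constraints are treated in Sections 5 and 6.

**Algorithm 3.1** Take $x^0\in C$, $\alpha>0$ and $\mu\in(0,\sigma^{-1})$. For $k=0,1,\dots$ do the following.

Step 1. Put $y^k=P_C(x^k-\mu f(x^k))$ and $r^k=x^k-y^k$. Stop if $r^k=0$.

Step 2. Put
$$\omega_k=\frac{\mu\|f(x^k)-f(y^k)\|}{\|r^k\|},\qquad\beta_k=\alpha\mu\,\omega_k.$$

Step 3. Carry out Step 3 of Algorithm 1.1 with $\eta_k=1$, $z^k=y^k$ and $\beta=\beta_k$.

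**Remark 3.2** Under (B1), Algorithm 1.1 always has $\eta_k=1$. The two algorithms thus differ only in the weight of $f(x^k)$ in the normal of $H_k$. Neither uses $m$.

## 4 Convergence rates of the double projection algorithms

If either algorithm stops, it has found $x^*$, so we consider infinite sequences. For Algorithm 1.1, define $\omega_k$ by the same formula and put $\beta_k=\beta$. In both cases write
$$E_k=\|x^k-x^*\|,\qquad b_k=2+\frac{\beta_k}{\alpha\mu}.$$

**Lemma 4.1** *Under (B1) and (B2), both algorithms satisfy*
$$x^{k+1}=x^k-a_kd^k,\qquad d^k=(b_k-1)r^k+\mu f(y^k),\qquad a_k=\frac{\theta\|r^k\|^2}{\|d^k\|^2},\tag{4.1}$$
*with $r^k=\mu f(x^k)$, and*
$$E_{k+1}^2\le\Bigl(1-\frac{\theta\mu m\,b_k}{b_k^2+\omega_k^2}\Bigr)E_k^2.\tag{4.2}$$

*Proof* Assume inductively that $E_k\le E_0$, and drop the index $k$. By (B2), $r=\mu f(x)$. Put $w=\mu(f(x)-f(y))$. Then $d=br-w$ and $0\le\langle w,r\rangle\le\mu\sigma\|r\|^2$. It follows that $d\ne0$, that $P_{H_k}(x)=x-ad$, and that $a\ge\theta/(b^2+\omega^2)$.

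Since $f(x^*)=0$,
$$\langle d,x-x^*\rangle=(b-1)\langle r,x-x^*\rangle+\mu\langle f(y),y-x^*\rangle+\langle r-w,r\rangle\ge(b-1)\mu mE^2+\theta\|r\|^2.$$
Using $a\|d\|^2=\theta\|r\|^2$ and $2(b-1)\ge b$, we obtain
$$\|x-ad-x^*\|^2\le(1-ab\mu m)E^2.$$
By (B2), $x-ad\in C\subset C_k$. So this point is also the projection of $x$ onto $C_k\cap H_k$. □

**Theorem 4.1** *Suppose (B1) and (B2) hold. For a constant $K$ depending on $f$, $x^0$ and the parameters, Algorithm 3.1 satisfies*
$$\|x^k-x^*\|\le K\exp\Bigl(-\sqrt{\frac{\theta k}{6\kappa}}\Bigr),$$
*and Algorithm 1.1, with $b=2+\beta/(\alpha\mu)$, satisfies*
$$\|x^k-x^*\|\le K\exp\Bigl(-\Bigl(\frac{\theta bk}{6\mu\sigma\kappa}\Bigr)^{1/3}\Bigr).$$

*Proof* By Lemmas 2.2 and 4.1, there is $T\ge E_0$ with $\|r^k\|\le T$ for all $k$. Also $\|r^k\|\ge\mu mE_k$. Hence (2.2), with $q=x^*$, gives $\omega_k\le3\mu\sigma\ln(1/E_k)+O(1)$.

Choose $K$ so large that $L_k=\ln(K/E_k)$ satisfies $b+\omega_k\le3\mu\sigma L_k$ for all $k$, where $b=2$ for Algorithm 3.1. By (4.2),
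$$L_{k+1}-L_k\ge\frac{\theta\mu m\,b_k}{2(b_k^2+\omega_k^2)}.$$
For Algorithm 3.1, $b_k=2+\omega_k$, so the right side is at least $\theta\mu m/(4b_k)\ge\theta/(12\kappa L_k)$. Thus $L_{k+1}^2-L_k^2\ge\theta/(6\kappa)$.

For Algorithm 1.1, it is at least $\theta b/(18\mu\sigma\kappa L_k^2)$. Thus $L_{k+1}^3-L_k^3\ge\theta b/(6\mu\sigma\kappa)$. Summing over $k$ proves both bounds. □

**Theorem 4.2** *Let $C=H=\mathbb R^3$ and $c\equiv-1$. There is $f\in\mathcal F$ such that, for all admissible $\alpha,\beta,\mu,\gamma$, some sequence generated by Algorithm 1.1 satisfies*
$$\|x^k-x^*\|\ge\exp\bigl(-K(k+1)^{1/3}\bigr)\quad\text{for all }k,$$
*with $K$ independent of $k$.*

*Proof* Write $x=(s,z)\in\mathbb R\times\mathbb C$, and set
$$\Lambda=\Lambda(x)=(\sigma-m)\ln(1/\|x\|),\qquad f(x)=(\tau s,(\tau+i\Lambda)z).$$
By Lemma 2.4(1), $f\in\mathcal F$ and $x^*=0$.

The function $\Psi(u)=\theta/u-(1-\theta)u$ has the fixed point $\sqrt{\theta/(2-\theta)}$, where its derivative is $2\theta-3<-1$. So there is an interval $I=[u_-,u_+]\subset(0,\infty)$ on which $\Psi>0$, with
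$$\Psi(u_-)>u_+,\qquad\Psi(u_+)<u_-.\tag{4.3}$$
For $s>0$ put $u=u(x)=\Lambda|z|/(\tau s)$. For small $\rho>0$ let
$$S=\{x: s>0,\ u(x)\in I,\ \|x\|\le\rho\}.$$

We expand one step $x\mapsto x^+$ of (4.1), uniformly on $S$, as $\Lambda\to\infty$. We have $y=((1-\mu\tau)s,(1-\mu\tau-i\mu\Lambda)z)$. Since $\mu\tau<1$ and $\Lambda|z|$ is comparable to $s$, the norms of $y$ and $x$ are comparable. Hence $\Lambda(y)=\Lambda+O(1)$, and
$$\|r\|^2=\mu^2\Lambda^2|z|^2\bigl(1+u^{-2}+O(\Lambda^{-2})\bigr),\qquad d=\bigl(\mu\tau(b-\mu\tau)s,\ \mu^2\Lambda^2z(1+O(\Lambda^{-1}))\bigr).$$
Consequently $a\mu^2\Lambda^2=\theta(1+u^{-2})+O(\Lambda^{-1})$ and $z^+=z(1-\theta-\theta u^{-2}+O(\Lambda^{-1}))$. It follows that
$$s^+=s\bigl(1+O(\Lambda^{-2})\bigr),\qquad u(x^+)=\Psi(u)+O(\Lambda^{-1}).\tag{4.4}$$

Fix $\rho\le1/e$ so small that $s^+>0$ on $S$ and the strict inequalities (4.3) persist with $u(x^+)$ in place of $\Psi(u(x))$. Choose a continuous arc $v\mapsto x^0(v)\in S$, $v\in I$, on the sphere $\|x\|=\rho$, with $u(x^0(v))=v$.

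We construct nested compact intervals $I_k$, starting with $I_0=I$, such that $x^0(v),\dots,x^k(v)\in S$ for $v\in I_k$, and $u(x^k(v))$ takes the two values $u_\pm$ at the endpoints of $I_k$. Given $I_k$, the continuous function $u(x^{k+1}(v))$ exceeds $u_+$ at one endpoint and is below $u_-$ at the other. It therefore maps some subinterval $I_{k+1}$ onto $I$, endpoints to endpoints. Lemma 4.1 keeps $\|x^{k+1}(v)\|\le\rho$, which completes the induction.

A point of $\bigcap_kI_k$ gives an orbit that stays in $S$. Along it, $L_k=\ln(1/s_k)\ge1$ is comparable to $\Lambda(x^k)$. By (4.4), $L_{k+1}\le L_k+O(L_k^{-2})$, so $L_k^3=O(k+1)$. Since $\|x^k\|\ge s_k$, the theorem follows. □

## 5 The modified projection algorithm

We now drop (B2) and allow any nonempty closed convex $C$. In finite dimensions the rotation can be estimated and compensated. By Lemma 2.3, one estimate remains useful over many scales.

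**Algorithm 5.1** Take $x^0\in H$, a skew operator $B_0$, $\lambda\ge4m$ and $\delta>0$. For $k=0,1,\dots$ do the following.

Step 1. Find the point $y^k\in C$ with
$$\langle f(x^k)+(\lambda I+B_k)(y^k-x^k),v-y^k\rangle\ge0\quad\text{for all }v\in C.\tag{5.1}$$
Put $s^k=y^k-x^k$. If $\|s^k\|\le\delta$, stop and return $y^k$.

Step 2. Put $w^k=f(y^k)-f(x^k)-B_ks^k$. If $\|w^k\|>\lambda\|s^k\|/2$, make a *null step*: put $x^{k+1}=x^k$ and
$$B_{k+1}v=B_kv+\frac{\langle s^k,v\rangle w^k-\langle w^k,v\rangle s^k}{\|s^k\|^2}.$$

Step 3. Otherwise make a *projection step*: put $B_{k+1}=B_k$, and let $x^{k+1}$ be the projection of $x^k$ onto the halfspace $\{v:\langle w^k-\lambda s^k,v-y^k\rangle\le0\}$.

**Remark 5.1** Problem (5.1) is affine and strongly monotone, so solving it needs no further evaluation of $f$. For $B_k=0$ its solution is $P_C(x^k-f(x^k)/\lambda)$. Step 3 is the hybrid projection step of [16], and Step 2 is a skew version of Broyden's update [17]. Updating a matrix only at rejected steps is an idea used by Jiang and Mokhtari [10]. Reusing one matrix for many steps is the idea of [11, 12].

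## 6 Convergence of the modified projection algorithm

We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, which dominates the operator norm.

**Lemma 6.1** *Let $f\in\mathcal F$, $\|x^0-x^*\|\le\rho$, $\delta\le\rho$ and $D\ge0$. Suppose that a skew operator $A$ satisfies $\|A-B_0\|_{HS}\le\lambda D$ and*
$$\|f(p+h)-f(p)-Ah\|\le\frac\lambda8\max\{\|h\|,\delta\}\tag{6.1}$$
*whenever $\|p-x^*\|\le\rho$ and $\|h\|\le(D+3)\rho$. Then Algorithm 5.1 stops within*
$$4D^2+2+\frac{4\lambda}{m}\ln\frac{2\rho}{\delta}$$
*iterations, and its output lies within $(D+2)\lambda\delta/m$ of $x^*$.*

*Proof* We show by induction that $\|x^k-x^*\|\le\rho$ and $\|A-B_k\|_{HS}\le\lambda D$. Assume this for $k$, drop the index, and put $g=w-\lambda s$.

Taking $v=x^*$ in (5.1) and using (1.1) and (1.3), we have
$$\langle g,y-x^*\rangle\ge\langle f(y),y-x^*\rangle\ge m\|y-x^*\|^2.\tag{6.2}$$
Since $B$ is skew, (5.1) and (1.1) also give
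$$\lambda\|y-x^*\|\le\|f(x)-f(x^*)-(\lambda I+B)(x-x^*)\|\le\lambda\rho\bigl(\tfrac18+D+1\bigr).$$
Thus $\|s\|\le(D+3)\rho$, and (6.1) applies with $p=x$, $h=s$.

In a null step, put $u=s/\|s\|$, $z=w/\|s\|$ and $U=B_{k+1}-B_k$. Then $\|z\|>\lambda/2$ and $\|z-(A-B)u\|\le\lambda/8\le\|z\|/4$. Hence
$$\langle A-B,U\rangle_{HS}=2\langle(A-B)u,z\rangle\ge\tfrac32\|z\|^2,\qquad\|U\|_{HS}^2\le2\|z\|^2.$$
So $\|A-B\|_{HS}^2$ decreases by at least $\lambda^2/4$.

In a projection step, $\|w\|\le\lambda\|s\|/2$ gives
$$-\langle g,s\rangle\ge\frac\lambda2\|s\|^2,\qquad-2\lambda\langle g,s\rangle=\|g\|^2+\lambda^2\|s\|^2-\|w\|^2\ge\|g\|^2.$$
Thus $x^{k+1}=x-ag$ with $a=-\langle g,s\rangle/\|g\|^2\ge1/(2\lambda)$. By (6.2) and $\lambda\ge4m$,
$$\begin{aligned}\|x^{k+1}-x^*\|^2&=\|x-x^*\|^2-2a\langle g,y-x^*\rangle+a\langle g,s\rangle\\&\le\|x-x^*\|^2-\frac m\lambda\|y-x^*\|^2-\frac14\|s\|^2\le\Bigl(1-\frac m{2\lambda}\Bigr)\|x-x^*\|^2.\end{aligned}$$
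This completes the induction.

There are at most $4D^2$ null steps. A projection step preceded by $j$ other projection steps satisfies
$$\delta<\|s\|\le2\|x-x^*\|\le2\rho e^{-jm/(4\lambda)}.$$
These two facts give the iteration bound. At termination, (6.1) gives $\|g\|\le(\frac18+D+1)\lambda\delta$, and (6.2) gives the error bound. □

Since (1.3) is unaffected by adding a skew operator, we fix the size of $f$ at one scale. Call $VI(C,f)$ *normalized* if
$$f\in\mathcal F,\qquad\|x^*\|\le1,\qquad\|f(x)-f(0)\|\le\sigma\ \text{ for }\|x\|=1.$$
A *deterministic method* knows $C,m,\sigma$ and the target accuracy. It chooses each evaluation point, and its output, as an arbitrary function of the earlier values of $f$. Let $N(\varepsilon)$ be the least number of evaluations with which such a method can return a point within $\varepsilon$ of $x^*$ on every normalized problem. Other operations are not counted. Put $\ell=\ln(1/\varepsilon)$.

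**Theorem 6.1** *There are absolute constants $K$ and $K_0\ge84$ such that, if*
$$\kappa\ge2,\qquad\max\{3,\kappa\ln^2\kappa\}\le n\le\infty,\qquad\ell\ge K_0\ln\kappa,\tag{6.3}$$
*then $N(\varepsilon)\le K\ell\min\{\sqrt{n\kappa},\kappa\ell\}$.*

*Proof* For $a\ge3$, the function $t\mapsto t(a+3\ln(T/t))$ is nondecreasing on $(0,T]$. So a bound of the form $\sigma\|h\|(a+3\ln(T/\|h\|))$, with $T\ge(D+3)\rho$, implies (6.1) with
$$\lambda=8\sigma\bigl(a+3\ln(T/\delta)\bigr).\tag{6.4}$$
Each iteration uses at most two evaluations.

First let $n$ be arbitrary. Take $x^0=0$, $\rho=1$, $A=B_0=0$, $D=0$, $T=3$ and $\delta=\varepsilon^2$. The normalization and Lemma 2.1 give $M(0,3)\le13\sigma$. By (2.2), we may use (6.4) with $a=21$, so $\lambda=O(\sigma\ell)$. Lemma 6.1 gives $O(\kappa\ell^2)$ evaluations and an error $O(\kappa\ell\varepsilon^2)$. This error is at most $\varepsilon$ if $K_0$ is large enough.

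It remains to treat $n\le\kappa\ell^2$. Put $t=\sqrt{n/\kappa}$. Then
$$\ln2\le\ln\kappa\le t\le\ell,\qquad\sqrt n=t\sqrt\kappa\le e^t.$$
Suppose we know a point $q$ with $\|q-x^*\|\le\rho$. Take
$$x^0=q,\qquad D=\sqrt n,\qquad T=4\sqrt n\,\rho,\qquad\delta=\rho e^{-K_1t},$$
where $K_1\ge1$ will be fixed below. The operator $A$ of Lemma 2.3 satisfies (6.1) with
$$\lambda=8\sigma\bigl(17+3\ln(4n)+3K_1t\bigr)\le K_1K_2\,\sigma t,$$
where $K_2$ is absolute.

Let $e_1,\dots,e_n$ be an orthonormal basis. With $n+1$ evaluations, form the operator $e_i\mapsto Q_{e_i}(q,\rho)$, and let $B_0$ be its skew part. By (6.1), $\|Q_{e_i}(q,\rho)-Ae_i\|\le\lambda/8$. Taking skew parts does not increase the Hilbert–Schmidt norm, so $\|A-B_0\|_{HS}\le\lambda D$.

By Lemma 6.1, the error of the output is at most
$$3\sqrt n\,K_1K_2\,\kappa t\,e^{-K_1t}\rho\le3K_1K_2e^{(3-K_1)t}\rho\le e^{-t}\rho,$$
once $K_1$ is a sufficiently large absolute constant. The run costs $O(n+\kappa t^2)=O(n)$ evaluations. Starting from $q=0$, $\rho=1$, and making $\lceil\ell/t\rceil\le2\ell/t$ such runs, we reach accuracy $\varepsilon$ with $O(n\ell/t)=O(\ell\sqrt{n\kappa})$ evaluations. □

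**Remark 6.1** The first half of the proof trades a Lipschitz constant against an additive error, as universal methods do [8]. The second half needs Lemma 2.3 and not only the modulus of continuity (2.2).

## 7 Optimality of the rates

In this section $C=H$ and $\kappa\ge2$. Fix a deterministic method. We count its output as one more evaluation point, and if it stops we repeat that point indefinitely.

Call $(f,p,\rho)$ *$k$-hidden* if $f\in\mathcal F$, $f(x)=\nu(x-p)$ on $\mathbb B(p,\rho)$, and the first $k$ evaluation points of the method on $f$ have distance at least $\rho$ from $p$. The next lemma switches a strong rotation on, uses it to delay the method, and switches it off again. The adaptive choice of basis is the classical device of Nemirovsky [18].

**Lemma 7.1** *Let $(f,p,\rho)$ be $k$-hidden. Let $j\ge1$ be an integer with $d=2j+1\le n$, and put $t=\sqrt{d/\kappa}$. Then there is a $(k+j)$-hidden triple $(f',p',\rho')$ such that $f'(x)=f(x)$ for $\|x-p\|\ge\rho$, and*
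$$\mathbb B(p',\rho')\subset\mathbb B(p,\rho/2),\qquad\rho'\ge\rho\exp\bigl(-21\max\{t,\ln\kappa\}\bigr).$$

*Proof* Put $\chi=1/\sqrt{d\kappa}$ and $\Omega=2\nu/\chi$. Lemma 2.4(2) then has $\delta=e^{-6t}/(2\kappa)$. After a translation and rescaling, we may assume that $\rho=2$ and $p=(\delta/2)e_1$ for a unit vector $e_1$.

For skew $J$ with $\|J\|\le1$, let $f_J$ equal $G_J-\nu p$ on $\mathbb B(0,1)$ and $f$ elsewhere. By Remark 2.1, $f_J\in\mathcal F$. The first $k$ evaluations are unchanged, and $f_J(x)$ depends on $J$ only through $Jx$.

For an orthonormal family $e_1,\dots,e_d$, set $e_0=e_{d+1}=0$ and define
$$Je_i=\tfrac12(e_{i+1}-e_{i-1}),\qquad1\le i\le d,$$
with $J=0$ on the orthogonal complement. This operator is skew and $\|J\|\le1$.

We choose the family while running the method. Let $v^i$ be evaluation point number $k+i$. Suppose that $e_1,\dots,e_{2i-1}$ have been chosen and that $v^1,\dots,v^{i-1}\in\operatorname{span}\{e_1,\dots,e_{2i-2}\}$. The values of $f_J$ at these points do not depend on later choices, so $v^i$ is determined. Choose $e_{2i}$ with $v^i\in\operatorname{span}\{e_1,\dots,e_{2i}\}$, and then any admissible $e_{2i+1}$. After $j$ steps, all of $v^1,\dots,v^j$ are orthogonal to $e_d$.

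Put $p'=\nu(\nu I+\Omega J)^{-1}p=\sum_{i=1}^d\xi_ie_i$. Then $\|p'\|\le\delta/2$, and
$$f_J(x)=(\nu I+\Omega J)(x-p')\quad\text{on }\mathbb B(0,\delta).$$
With $\xi_0=-\chi\delta/2$ and $\xi_{d+1}=0$, the equation for $p'$ reads
$$\xi_{i-1}=\xi_{i+1}-\chi\xi_i,\qquad1\le i\le d.$$
Backward induction gives $\chi\delta/2\le(1+\chi)^d|\xi_d|\le e^t|\xi_d|$. Since $1/\chi=\kappa t\le\kappa e^t$, we obtain
$$|\xi_d|\ge r:=\frac{\delta e^{-2t}}{2\kappa}.$$
Hence $\mathbb B(p',r)\subset\mathbb B(0,\delta)\subset\mathbb B(p,1)$, and none of the first $k+j$ evaluation points lies in the interior of $\mathbb B(p',r)$.

Define $f'$ by replacing $f_J$ on $\mathbb B(p',r)$ with
$$x\mapsto rG_{-J}\Bigl(\frac{x-p'}r\Bigr)+\Omega J(x-p').$$
This mapping belongs to $\mathcal F$ and agrees with $f_J$ on the boundary of the ball. It equals $\nu(x-p')$ on $\mathbb B(p',r\delta)$. So $(f',p',\rho')$ is $(k+j)$-hidden with $\rho'=r\delta$. Finally,
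$$\frac{\rho'}{\rho}=\frac{e^{-14t}}{16\kappa^3}\ge e^{-14t}\kappa^{-7}.\qquad\square$$

Both theorems below start from the $0$-hidden triple with $\|p\|=3/4$, $\rho=1/4$ and $f(x)=\nu(x-p)$. Lemma 7.1 never changes the values at $0$ or on the unit sphere, and it keeps the solution in $\mathbb B(0,1)$. All the resulting problems are therefore normalized.

**Theorem 7.1** *Under (6.3), there is an absolute constant $K$ such that*
$$K^{-1}\,\ell\min\{\sqrt{n\kappa},\kappa\ell\}\le N(\varepsilon)\le K\,\ell\min\{\sqrt{n\kappa},\kappa\ell\}.$$
*The lower bound already holds for $C=H$.*

*Proof* The upper bound is Theorem 6.1. For the lower bound, put
$$n'=\min\{n,\kappa(\ell/42)^2\},\qquad t'=\sqrt{n'/\kappa}.$$
By (6.3), $n'\ge3$ and $\ln\kappa\le t'\le\ell/42$.

Apply Lemma 7.1 repeatedly with $j=\lfloor(n'-1)/2\rfloor\ge n'/5$, a total of $\lfloor\ell/(42t')\rfloor\ge\ell/(84t')$ times. Each application multiplies the radius by at least $e^{-21t'}$. The final triple thus has radius at least $e^{-\ell/2}/4>\varepsilon$. It is $k$-hidden for an integer
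$$k\ge\frac{\ell n'}{420\,t'}=\frac{\ell\sqrt{n'\kappa}}{420}.$$
A method using fewer than $k$ evaluations fails on this problem, since its output is among the first $k$ points. □

**Theorem 7.2** *Let $n=\infty$ and $\kappa\ge2$. For every deterministic method there is a single normalized problem with $C=H$ on which the evaluation points $v^1,v^2,\dots$ satisfy*
$$\|v^k-x^*\|\ge\exp\bigl(-K(\sqrt{k/\kappa}+\ln\kappa)\bigr)\quad\text{for all }k\ge1,$$
*where $K$ is absolute.*

*Proof* Put $j_0=\lceil\kappa\ln^2\kappa\rceil$ and $j_i=2^ij_0$. Apply Lemma 7.1 with $j=j_i$ to pass from $(f_i,p_i,\rho_i)$ to $(f_{i+1},p_{i+1},\rho_{i+1})$, for $i=0,1,\dots$.

The balls shrink to a point $x^*$. For $x\ne x^*$ the sequence $f_i(x)$ is eventually constant, while $f_i(x^*)=\nu(x^*-p_i)\to0$. The pointwise limit $f$ therefore defines a normalized problem with solution $x^*$. It agrees with $f_i$ wherever $\|x-p_i\|\ge\rho_i$, so the method makes on $f$ exactly the evaluations of the construction.

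Suppose that $v^k$ is produced in application number $i$. Then $j_i\le k+j_0$ and $\|v^k-p_{i+1}\|\ge\rho_{i+1}$. Also $\|x^*-p_{i+1}\|\le\rho_{i+1}/2$. Hence
$$\|v^k-x^*\|\ge\frac{\rho_{i+1}}2\ge\frac18\exp\Bigl(-21\sum_{l=0}^i\sqrt{3j_l/\kappa}\Bigr)\ge\frac18\exp\Bigl(-126\sqrt{(k+j_0)/\kappa}\Bigr).$$
Since $j_0/\kappa\le3\ln^2\kappa$, the theorem follows. □

**Remark 7.1** Algorithm 3.1 makes two evaluations per iteration, one of them at $x^k$. With $\mu=1/(2\sigma)$, its exponent in Theorem 4.1 is $\sqrt{k/(12\kappa)}$, which matches Theorem 7.2 up to an absolute factor. If $f$ happens to be $L$-Lipschitz, (4.2) gives
$$E_{k+1}^2\le\Bigl(1-\frac m{16\sigma+4L}\Bigr)E_k^2.$$
So, under (B2), the same algorithm attains the usual linear rate without knowing $L$.

## 8 Conclusion

Strong monotonicity, together with a line search (1.2) that never backtracks, does not allow deterministic linear convergence in infinite dimensions. For $\kappa\ge2$ the best rate is $\exp(-\Theta(\sqrt{k/\kappa}))$. On unconstrained problems, the subgradient double projection method attains it with a variable weight $\beta$ and misses it with every fixed one. In finite dimensions, under (6.3), linear convergence returns at an asymptotic cost of $\Theta(\sqrt{n\kappa})$ evaluations per digit. We have not determined the complexity for randomized methods, for $n<\kappa\ln^2\kappa$, or for the merely monotone case $m=0$.

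## References

1. Hartman, P, Stampacchia, G: On some non-linear elliptic differential-functional equations. *Acta Math.* **115**, 271-310 (1966)
2. Solodov, MV, Svaiter, BF: A new projection method for variational inequality problems. *SIAM J. Control Optim.* **37**, 765-776 (1999)
3. He, YR: A new double projection algorithm for variational inequalities. *J. Comput. Appl. Math.* **185**, 166-173 (2006)
4. Zheng, L: The subgradient double projection method for variational inequalities in a Hilbert space. *Fixed Point Theory Appl.* **2013**, 136 (2013)
5. Tseng, P: On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.* **60**, 237-252 (1995)
6. Zhang, J, Hong, M, Zhang, S: On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.* **194**, 901-935 (2022)
7. Choudhury, S, Loizou, N: Extragradient method for $(L_0,L_1)$-Lipschitz root-finding problems. arXiv:2510.22421 (2025)
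8. Stonyakin, F, Gasnikov, A, Dvurechensky, P, Titov, A, Alkousa, M: Generalized mirror prox algorithm for monotone variational inequalities: universality and inexact oracle. *J. Optim. Theory Appl.* **194**, 988-1013 (2022)
9. Sun, D, Zhang, L, Zhao, W: Convergence analysis of the restarted moving-anchored extra-gradient method in the absence of local Lipschitz continuity. arXiv:2607.07585 (2026)
10. Jiang, R, Mokhtari, A: Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626 (2024)
11. Doikov, N, Chayti, EM, Jaggi, M: Second-order optimization with lazy Hessians. In: *Proceedings of the 40th International Conference on Machine Learning* (2023)
12. Chen, L, Liu, C, Zhang, J: Second-order min-max optimization with lazy Hessians. arXiv:2410.09568 (2024)
13. Ahlfors, LV: Quasiconformal deformations and mappings in $\mathbb R^n$. *J. Anal. Math.* **30**, 74-97 (1976)
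14. Reimann, HM: Ordinary differential equations and quasiconformal mappings. *Invent. Math.* **33**, 247-270 (1976)
15. Kalton, NJ: A remark on quasi-isometries. *Proc. Am. Math. Soc.* **131**, 1225-1231 (2003)
16. Solodov, MV, Svaiter, BF: A hybrid projection-proximal point algorithm. *J. Convex Anal.* **6**, 59-70 (1999)
17. Broyden, CG: A class of methods for solving nonlinear simultaneous equations. *Math. Comput.* **19**, 577-593 (1965)
18. Nemirovsky, AS: Information-based complexity of linear operator equations. *J. Complex.* **8**, 153-175 (1992)
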